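# An elementary proof of perfect screening in factorial experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward factorial screening tests main effects first and then moves through the interactions allowed by heredity. Its main guarantee is that it recovers exactly the nonzero effects with probability tending to one. The existing proof relies on Berry–Esseen bounds for studentized permutation statistics. We give a short, self-contained proof that uses no normal approximation. The key step is an inequality, proved by a few lines of induction, that compares complete randomization with independent sampling. The inequalities of Markov and Chebyshev do the rest. The same argument removes the condition on the correlation matrix, allows the screening depth to grow, and gives a rate for the probability of error.

**Keywords:** complete randomization; design-based inference; heredity; permanent; selection consistency

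## 1 Introduction

### 1.1 Motivation

An experiment with $K$ binary factors has $2^K-1$ factorial effects and may have only two units per treatment combination. The manuscript *Forward factorial screening with statistical inference*, cited below as FFS, selects among these effects one order at a time with Bonferroni-corrected tests. Its Theorem 1 states that the selected model is asymptotically correct, and its post-screening inference builds on that result.

A selection error is a tail event, so it should be possible to rule it out without approximating the distribution of any test statistic. The obstacle is the dependence created by complete randomization. We show that, in the range that matters for screening, this dependence raises the moment generating function by a factor of at most $1+o(1)$.

### 1.2 Our contribution

First, we prove Theorem 1 of FFS from first principles. The proof rests on the following observation. If any two entries in the same row of a positive $n\times n$ matrix have ratio at most $1+\eta$, then a uniform random permutation $\pi$ satisfies

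$$
\mathbb E\prod_{j=1}^n w_{j,\pi(j)}\le n^{\eta^2}\prod_{j=1}^n\mathbb E\,w_{j,\pi(j)}. \tag{1.1}
$$

This gives each estimated effect a Gaussian tail bound. All the tests share one standard error, which a single variance calculation controls. A union bound finishes the proof.

Second, the argument proves more with no additional steps. It needs no assumption on the correlations between the sample means. It also covers every screening depth $D\le K$, whereas the proof in FFS takes $D$ to be fixed.

### 1.3 Literature review

Dasgupta et al. (2015) formulated factorial effects through potential outcomes, and Zhao and Ding (2021) studied their regression estimators. The closest work to ours is FFS, which appears to be an early version of Shi et al. (2025). Our numbering and comparisons refer to the manuscript and have not been checked against the journal text.

The proof in FFS imports a variance concentration lemma and a Berry–Esseen bound from Shi and Ding (2022), who build on Bolthausen (1984). It then studentizes the bound, optimizes the remainder, and carries limiting probabilities through an induction over the layers. We know of no proof by another route. We retain its idea of examining the tests that would be run if all earlier layers were correct, but we use none of its lemmas.

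A second line of work concerns concentration for permuted sums. Hoeffding (1963) compared sampling with and without replacement. For general arrays, the bounds of Maurey (1979), Chatterjee (2007) and Zou et al. (2026) lose a constant factor in the Gaussian exponent. So does the comparison with independent sampling that Eberhard (2016) derives from the permanent inequality of Carlen et al. (2006). Barber (2024) obtains the asymptotically correct constant for arrays of rank one. Goldstein and Işlak (2014) obtain the correct constant for general arrays through a zero-bias coupling. Our Lemma 2 also follows from their Theorem 3.1, so our contribution there is a proof that needs neither the coupling nor Stein's method.

The left side of (1.1) is a normalized permanent. Roos (2016) studies its approximation by a product of means. Expanding along a column and applying induction is a standard way to bound permanents (Samorodnitsky, 2008; Gurvits and Samorodnitsky, 2014), and we use that method. We have not seen (1.1) itself stated elsewhere.

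### 1.4 Notations

Write $[n]=\{1,\dots,n\}$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Limits are taken as the sample size $N\to\infty$, and all other design quantities may vary with $N$. The letters $c$ and $C$ denote positive constants that depend only on the constants in the conditions below. The symbols $O$, $o$ and $\Theta$ are uniform over treatments, effects and layers.

## 2 Factorial experiment: The setup

Let $\mathcal T=\{0,1\}^K$ and $Q=2^K$. Each unit $i\in[N]$ has fixed potential outcomes $Y_i(\boldsymbol z)$ for $\boldsymbol z\in\mathcal T$. Their means and variances are

$$
\overline Y(\boldsymbol z)=\frac1N\sum_{i=1}^N Y_i(\boldsymbol z),\qquad
S(\boldsymbol z,\boldsymbol z)=\frac1{N-1}\sum_{i=1}^N\{Y_i(\boldsymbol z)-\overline Y(\boldsymbol z)\}^2 .
$$

The assignment is uniform among those that give treatment $\boldsymbol z$ to exactly $N(\boldsymbol z)$ units for every $\boldsymbol z$. Let $\widehat Y(\boldsymbol z)$ and $\widehat S(\boldsymbol z,\boldsymbol z)$ be the sample mean and variance in arm $\boldsymbol z$, the latter with divisor $N(\boldsymbol z)-1$.

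For $\mathcal K\subset[K]$, put $g_{\mathcal K}(\boldsymbol z)=\prod_{k\in\mathcal K}(2z_k-1)$. The factorial effect and its estimator are

$$
\tau_{\mathcal K}=\frac1Q\sum_{\boldsymbol z}g_{\mathcal K}(\boldsymbol z)\overline Y(\boldsymbol z),\qquad
\widehat\tau_{\mathcal K}=\frac1Q\sum_{\boldsymbol z}g_{\mathcal K}(\boldsymbol z)\widehat Y(\boldsymbol z).
$$

A *parent* of $\mathcal K$ is a set obtained by deleting one of its elements. For $d\ge1$, the true model at layer $d$ is $\mathbb M_d^\star=\{\mathcal K:|\mathcal K|=d,\ \tau_{\mathcal K}\ne0\}$. We set $\mathbb M_0^\star=\{\varnothing\}$. Finally, define

$$
\sigma^2=\frac1{Q^2}\sum_{\boldsymbol z}\frac{S(\boldsymbol z,\boldsymbol z)}{N(\boldsymbol z)},\qquad
\widehat\sigma^2=\frac1{Q^2}\sum_{\boldsymbol z}\frac{\widehat S(\boldsymbol z,\boldsymbol z)}{N(\boldsymbol z)}.
$$

## 3 Forward screening in factorial experiments

### 3.1 The procedure

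Algorithm 1 of FFS fits a working model $\mathbb M$ by least squares, giving weight $N/N(\boldsymbol z)$ to each unit in arm $\boldsymbol z$. Up to an additive constant, its criterion is

$$
N\sum_{\boldsymbol z}\Big\{\widehat Y(\boldsymbol z)-\sum_{\mathcal K\in\mathbb M}\beta_{\mathcal K}g_{\mathcal K}(\boldsymbol z)\Big\}^2 .
$$

The vectors $g_{\mathcal K}$ are orthogonal with squared length $Q$, so the fitted coefficients are the $\widehat\tau_{\mathcal K}$ for every $\mathbb M$. The algorithm estimates their variances by $Q^{-2}\sum_{\boldsymbol z}g_{\mathcal K}(\boldsymbol z)^2\widehat S(\boldsymbol z,\boldsymbol z)/N(\boldsymbol z)$, which equals $\widehat\sigma^2$ for every $\mathcal K$.

For a family $\mathbb A$ of sets of size $d-1$, let $\mathtt H(\mathbb A)$ consist of the sets of size $d$ that have at least one parent in $\mathbb A$ (weak heredity), or all parents in $\mathbb A$ (strong heredity). The procedure then takes the following form.

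> **Algorithm 1: Forward factorial screening (FFS)**
>
> **Input:** the data, a depth $D\le K$, and levels $\alpha_1,\dots,\alpha_D\in(0,1)$.
>
> 1. Set $\widehat{\mathbb M}_0=\{\varnothing\}$.
> 2. For $d=1,\dots,D$, let $\widehat{\mathbb M}_d$ consist of those $\mathcal K\in\mathtt H(\widehat{\mathbb M}_{d-1})$ for which
> $$|\widehat\tau_{\mathcal K}|\ge\widehat\sigma\,\Phi^{-1}\Big(1-\frac{\alpha_d}{2|\mathtt H(\widehat{\mathbb M}_{d-1})|}\Big).$$
>
> **Output:** $\widehat{\mathbb M}=\bigcup_{d=1}^D\widehat{\mathbb M}_d$.

The critical values are those of Section C.3 of FFS. The intercept is always fitted and never tested, so we omit it from both the output and the target.

### 3.2 Forward screening consistency

We use the four conditions of FFS, with their original numbering.

**Condition 1** (Nearly uniform design). *There are an integer $N_0$ and constants $0<\underline c\le\overline c$ such that $N(\boldsymbol z)\ge2$ and $\underline cN_0\le N(\boldsymbol z)\le\overline cN_0$ for all $\boldsymbol z$.*

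**Condition 2** (Order of parameters). *For some constants $-1/2<\delta\le0$ and $\delta'>0$:*

*(i) $|\tau_{\mathcal K}|=\Theta(N^\delta)$ for all $\mathcal K\in\bigcup_{d=1}^D\mathbb M_d^\star$;*

*(ii) $\alpha_d=\Theta(N^{-\delta'})$ for all $d\in[D]$.*

**Condition 3** (Regularity of the potential outcomes).

*(i) The correlation matrix of $(\widehat Y(\boldsymbol z))_{\boldsymbol z\in\mathcal T}$ has bounded condition number.*

*(ii) For a constant $\Delta$ and all $\boldsymbol z$, $N^{-1}\sum_i\{Y_i(\boldsymbol z)-\overline Y(\boldsymbol z)\}^4\le\Delta^4$.*

*(iii) With $B=\max_{i,\boldsymbol z}|Y_i(\boldsymbol z)-\overline Y(\boldsymbol z)|$, the ratio $B/\min_{\boldsymbol z}S(\boldsymbol z,\boldsymbol z)^{1/2}$ is well defined and bounded by a constant $M$.*

**Condition 4** (Heredity). *The true effects obey the version of heredity used by the algorithm: $\mathbb M_d^\star\subset\mathtt H(\mathbb M_{d-1}^\star)$ for all $d\in[D]$.*

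**Theorem 1** (Perfect screening). *Assume Conditions 1, 2, 3(ii), 3(iii) and 4. For any sequence of depths $D\le K$,*

$$
\mathbb P\Big(\widehat{\mathbb M}\ne\bigcup_{d=1}^D\mathbb M_d^\star\Big)\le N^{-\min\{\delta',1\}+o(1)}\longrightarrow0 .
$$

This contains Theorem 1 of FFS, including the case where $K$ diverges and the arm sizes stay bounded. Appendix A gives the complete proof.

**Remark 1** (Constant treatment effects). If $Y_i(\boldsymbol z)-\overline Y(\boldsymbol z)$ does not depend on $\boldsymbol z$, then $\sum_{\boldsymbol z}N(\boldsymbol z)\widehat Y(\boldsymbol z)$ is nonrandom and Condition 3(i) fails. Dropping that condition brings this basic case within the theorem.

**Remark 2** (Many tests). Take $N(\boldsymbol z)=2$ and $D=K$, and let the nonzero effects be those of order at most $K/2$. A correct run then tests $\Theta(N/\sqrt{\log N})$ true null hypotheses. The Berry–Esseen remainder in FFS is of order $N^{-1/3}$ per test, so its sum over these tests diverges. Our tail bound has no additive remainder and still applies.

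## 4 Discussion

On the event of perfect screening, any statistic computed from the selected model equals the same statistic computed from the target model. Theorem 1 can therefore be used wherever FFS invokes screening consistency. The confidence intervals in FFS also require a central limit theorem for the fixed-model estimator, which is a separate matter.

Our bound on false selections exceeds the nominal Bonferroni level by a factor $N^{o(1)}$. This is harmless under Condition 2(ii). It does not give exact asymptotic level control for constant $\alpha_d$, a regime outside Theorem 1.

## References

Barber, R. F. (2024). Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. *arXiv:2404.06457*.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 66:379–386.

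Carlen, E., Lieb, E. H., and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13:1–18.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321.

Dasgupta, T., Pillai, N. S., and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *Journal of the Royal Statistical Society, Series B*, 77:727–753.

Eberhard, S. (2016). Product mixing in the alternating group. *Discrete Analysis*; arXiv:1512.03517.

FFS. *Forward factorial screening with statistical inference*. Manuscript.

Goldstein, L. and Işlak, Ü. (2014). Concentration inequalities via zero bias couplings. *Statistics & Probability Letters*, 86:17–23.

Gurvits, L. and Samorodnitsky, A. (2014). Bounds on the permanent and some applications. *arXiv:1408.0976*.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325.

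Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Maurey, B. (1979). Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, 288:679–681.

Roos, B. (2016). New permanent approximation inequalities via identities. *arXiv:1612.03702*.

Samorodnitsky, A. (2008). An upper bound for permanents of nonnegative matrices. *Journal of Combinatorial Theory, Series A*, 115:279–292.

Shi, L. and Ding, P. (2022). Berry–Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. *arXiv:2209.12345*.

Shi, L., Wang, J., and Ding, P. (2025). Forward selection and post-selection inference in factorial designs. *Annals of Statistics*, 53:506–530.

Zhao, A. and Ding, P. (2021). Regression-based causal inference with factorial experiments: estimands, model specifications, and design-based properties. *arXiv:2101.02400*.

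Zou, M., Xu, J., Ding, P., and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. *arXiv:2601.20018*.

## A Technical proofs

### A.1 Preliminaries: three facts about complete randomization

**Lemma 1** (Comparison with independent sampling). *Let $(w_{ji})$ be a positive $n\times n$ matrix with $w_{ji}\le(1+\eta)w_{ji'}$ for all $j,i,i'$. For a uniform random permutation $\pi$ of $[n]$,*

$$
\mathbb E\prod_{j=1}^n w_{j,\pi(j)}\le n^{\eta^2}\prod_{j=1}^n\Big(\frac1n\sum_{i=1}^n w_{ji}\Big).
$$

*Proof of Lemma 1.* We use induction on $n$, the case $n=1$ being an equality. Let $n\ge2$. Both sides are linear in each row, so we may rescale the rows to make the first $n-1$ entries of each average to $1$. Write $w_{jn}=1+x_j$. Then $x_j>-1$, $|x_j|\le\eta$, and row $j$ has mean $1+x_j/n$.

Condition on the index $j$ with $\pi(j)=n$. Deleting row $j$ and column $n$ leaves a matrix whose row means all equal $1$, so the induction hypothesis gives

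$$
\mathbb E\prod_j w_{j,\pi(j)}
\le(n-1)^{\eta^2}\Big(1+\sum_j\frac{x_j}n\Big)
\le(n-1)^{\eta^2}\prod_j e^{x_j/n}
\le(n-1)^{\eta^2}e^{\eta^2/n}\prod_j\Big(1+\frac{x_j}n\Big).
$$

The last step uses $u-u^2\le\log(1+u)$ for $u\ge-1/2$. Since $(n-1)e^{1/n}\le n$, the induction is complete. □

From now on, assume the conditions of Theorem 1. Condition 1 gives $QN(\boldsymbol z)=\Theta(N)$. Conditions 3(ii) and 3(iii) give $B^2/M^2\le S(\boldsymbol z,\boldsymbol z)\le2\Delta^2$. Hence

$$
cB^2/N\le\sigma^2\le C/N. \tag{A.1}
$$

To represent the randomization, fix $N$ slots with labels $\boldsymbol z^1,\dots,\boldsymbol z^N$, where each $\boldsymbol z$ occurs $N(\boldsymbol z)$ times. Place unit $\pi(j)$ in slot $j$, with $\pi$ a uniform permutation of $[N]$.

**Lemma 2** (Gaussian tails). *Let $W_{\mathcal K}=(\widehat\tau_{\mathcal K}-\tau_{\mathcal K})/\sigma$. For all large $N$, all $\mathcal K$ and all $0\le t\le\log N$,*

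$$
\mathbb P(|W_{\mathcal K}|\ge t)\le3e^{-t^2/2}.
$$

*Proof of Lemma 2.* We have $W_{\mathcal K}=\sum_j a_{j,\pi(j)}$, where

$$
a_{ji}=\frac{g_{\mathcal K}(\boldsymbol z^j)\{Y_i(\boldsymbol z^j)-\overline Y(\boldsymbol z^j)\}}{\sigma\,Q\,N(\boldsymbol z^j)} .
$$

Each row sums to zero, and the definition of $\sigma$ gives $\sum_{j,i}a_{ji}^2=N-1$. By (A.1), $|a_{ji}|\le b$ with $b=CN^{-1/2}$.

Apply Lemma 1 to $w_{ji}=e^{\pm ta_{ji}}$ with $\eta=e^{2tb}-1$. Because $e^u\le1+u+u^2e^{|u|}/2$, the mean of row $j$ is at most $\exp\{t^2e^{tb}\sum_i a_{ji}^2/(2N)\}$. Thus

$$
\mathbb Ee^{\pm tW_{\mathcal K}}\le\exp\big(\eta^2\log N+t^2e^{tb}/2\big)=\exp\big\{t^2/2+O(N^{-1/2}\log^3N)\big\}.
$$

Markov's inequality, applied to each sign, gives $\mathbb P(|W_{\mathcal K}|\ge t)\le\{2+o(1)\}e^{-t^2/2}$. □

**Lemma 3** (The common standard error). *We have $\mathbb E(\widehat\sigma^2/\sigma^2-1)^2\le C/N$.*

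*Proof of Lemma 3.* We write each sample variance as an average over pairs, as in Hoeffding (1948). For a pair $p=\{j,k\}$ of distinct slots with the same label $\boldsymbol z$, put

$$
h_p=\tfrac12\{Y_{\pi(j)}(\boldsymbol z)-Y_{\pi(k)}(\boldsymbol z)\}^2\in[0,2B^2],\qquad
\omega_p=\Big\{Q^2N(\boldsymbol z)\binom{N(\boldsymbol z)}2\Big\}^{-1}.
$$

Then $\widehat\sigma^2=\sum_p\omega_ph_p$ and $\mathbb Eh_p=S(\boldsymbol z,\boldsymbol z)$, so $\mathbb E\widehat\sigma^2=\sigma^2$. The pairs containing a given slot have total weight $2/\{QN(\boldsymbol z)\}^2\le C/N^2$. Consequently $\sum_p\omega_p\le C/N$.

If $p$ and $p'$ intersect, we use $|\operatorname{Cov}(h_p,h_{p'})|\le4B^4$. Suppose they are disjoint. Given the two units in $p$, the units in $p'$ form a uniform pair conditioned to avoid those two, an event of probability at least $1-4/N$. This conditioning moves the mean of $h_{p'}$ by at most $8B^2/N$, so $|\operatorname{Cov}(h_p,h_{p'})|\le16B^4/N$. Summing over both cases and using (A.1),

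$$
\operatorname{Var}(\widehat\sigma^2)\le\sum_p\omega_p\Big(\frac C{N^2}\cdot4B^4+\frac CN\cdot\frac{16B^4}N\Big)\le\frac{CB^4}{N^3}\le\frac{C\sigma^4}N. \qquad\square
$$

### A.2 Proof of Theorem 1

*Proof of Theorem 1.* Take $N$ large throughout.

**A fixed list of tests.** Put $m_d=|\mathtt H(\mathbb M_{d-1}^\star)|$ and $q_d=\Phi^{-1}\{1-\alpha_d/(2m_d)\}$. Layers with $m_d=0$ contain no tests and are omitted from the bounds below. Consider the tests

$$
|\widehat\tau_{\mathcal K}|\ge q_d\widehat\sigma,\qquad \mathcal K\in\mathtt H(\mathbb M_{d-1}^\star),\quad d\in[D]. \tag{A.2}
$$

Suppose each of them rejects exactly when $\tau_{\mathcal K}\ne0$. By Condition 4, $\widehat{\mathbb M}_{d-1}=\mathbb M_{d-1}^\star$ then implies $\widehat{\mathbb M}_d=\mathbb M_d^\star$, so the algorithm is correct at every layer. It therefore suffices to bound the probability of an error in the nonrandom list (A.2). This list has at most $Q\le N$ tests, in $D\le\log_2N$ layers.

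**The thresholds.** The elementary bounds $\phi(q+1)\le1-\Phi(q)\le e^{-q^2/2}$ for $q\ge0$ give

$$
\phi(q_d+1)\le\frac{\alpha_d}{2m_d}\le e^{-q_d^2/2}. \tag{A.3}
$$

The second inequality and Condition 2(ii) yield $q_d\le C\sqrt{\log N}$. Also $q_d\ge1$, because $\alpha_d\to0$.

Let $\mathcal E$ be the event $|\widehat\sigma^2/\sigma^2-1|\le1/\log N$. Lemma 3 and Chebyshev's inequality give $\mathbb P(\mathcal E^c)\le C(\log N)^2/N$. On $\mathcal E$ we have $|\widehat\sigma/\sigma-1|\le1/\log N$, and hence

$$
q_d-1\le q_d\widehat\sigma/\sigma\le q_d+1\quad\text{for all } d.
$$

**False selections.** If $\tau_{\mathcal K}=0$, an error on $\mathcal E$ forces $|W_{\mathcal K}|\ge q_d-1$. By Lemma 2 and (A.3), this has probability at most

$$
3e^{-(q_d-1)^2/2}=3\sqrt{2\pi}\,e^{2q_d}\phi(q_d+1)\le4e^{2q_d}\,\frac{\alpha_d}{m_d}.
$$

**Missed effects.** If $\tau_{\mathcal K}\ne0$, then Condition 2(i) and (A.1) give

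$$
|\tau_{\mathcal K}|/\sigma\ge cN^{1/2+\delta}\ge q_d+1+\log N .
$$

An error on $\mathcal E$ therefore forces $|W_{\mathcal K}|\ge\log N$. By Lemma 2, this has probability at most $3e^{-(\log N)^2/2}$.

**Union bound.** Since $e^{2q_d}=N^{o(1)}$ and $D\le\log_2N$,

$$
\mathbb P\Big(\widehat{\mathbb M}\ne\bigcup_{d=1}^D\mathbb M_d^\star\Big)
\le\frac{C(\log N)^2}N+4\sum_d e^{2q_d}\alpha_d+3Ne^{-(\log N)^2/2}
\le N^{-\min\{\delta',1\}+o(1)}. \qquad\square
$$
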